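# Optimal Guarantees for Every Pareto Front of Monotone Submodular Objectives with Small Linear Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the trade-off between $m$ monotone submodular objectives and $d$ linear costs on $n$ elements, when each element costs little compared to the budgets. The usual guarantee of $1-1/e$ ignores the shape of the Pareto front. We determine the best possible guarantee for every shape.

First, the limits of fronts, as element costs tend to zero, are exactly the regions closed under an explicit Bernoulli mixing operation. Second, for fixed $m$ and $d$, the part of such a front that subexponentially many queries can guarantee is, up to arbitrarily small error, its *Poisson hull*. This is the region obtained when the Bernoulli variables are replaced by Poisson variables. A new estimation-of-distribution algorithm reaches any given point of the hull within a factor $1-\epsilon$ in $n\ln n\cdot\mathrm{poly}(m,d,1/\epsilon)$ queries. Finally, the evolutionary Pareto optimization algorithm approaches the hull in expectation for one objective and small integer costs, but with two objectives it can miss the hull for superpolynomial time.

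## 1 Introduction

Let $U$ be a set of $n\ge2$ elements. A function $f:2^U\to\mathbb R_{\ge0}$ is monotone submodular if each gain $f(X\cup\{u\})-f(X)$ is nonnegative and does not increase as $X$ grows. Such functions measure coverage, influence and the quality of summaries. The problem of maximizing one of them over sets of size at most $\kappa$ is called SM. Applications with several groups to serve, or several resources to spend, lead to a more general problem.

**Problem 1 (Multi-objective Submodular Maximization (MSM)).** Let $f=(f_1,\dots,f_m)$ be monotone submodular functions with $f(\emptyset)=0$. Let $c=(c_1,\dots,c_d)$ be nonnegative linear costs. Given a target $(b,v)$, find $X\subseteq U$ with $c(X)\le b$ and $f(X)\ge v$.

The targets that have a solution form the *front* of the instance. Costs are known, objectives are accessed by value queries, and the number of queries is the measure of time.

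For SM, greedy has ratio $1-1/e$ [Nemhauser et al., 1978], and this is optimal in the worst case [Nemhauser and Wolsey, 1978; Feige, 1998]. The same ratio, up to $\epsilon$, is possible for a constant number of objectives [Chekuri et al., 2010] or of costs [Kulik et al., 2013].

The evolutionary algorithm Pareto Optimization (PO) works on the whole front at once by mutating a pool of non-dominated sets [Friedrich and Neumann, 2014; Qian et al., 2015]. Crawford [2021] showed that it comes close to $1-1/e$ in expectation at every $\kappa<P$ after $O(nP\ln(1/\epsilon))$ queries, and proposed nearly linear variants.

These guarantees compare each solution with a single point of the front. However, good solutions to one trade-off can supply material for another, which is a main reason to keep a pool. This raises three questions. Which fronts exist? How much of a given front can an efficient algorithm be sure to reach? Does PO reach that much?

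### 1.1 Contributions

We answer these questions when element costs are small. The answers use two operations on a front $\Phi$. Choose finitely many of its points and draw a random number of copies of each, independently. Record the expected total cost and, for each objective separately, the expected largest value drawn. Bernoulli numbers of copies give the *Bernoulli hull* $\mathrm{Ber}(\Phi)$. Poisson numbers give the *Poisson hull* $\mathrm{Poi}(\Phi)$.

First, we propose Poisson Distribution Optimization (PDO). It reaches any target in $\mathrm{Poi}(\Phi)$, within budget and within a factor $1-O(\epsilon)$ in value, in $n\ln n\cdot\mathrm{poly}(m,d,1/\epsilon)$ queries. It requires each element to use at most a fraction of order $\epsilon^3/(m\ln(md/\epsilon))$ of each budget (Theorem 1).

The hull contains $(b,(1-1/e)v)$ for every $(b,v)\in\Phi$, and it can contain more. Suppose that some budget allows the value pairs $(2,1)$ and $(1,2)$, and that the best balanced pair is $(3/2,3/2)$. The classical guarantee is about $0.948$ in both objectives. The hull gives $2-e^{-1}-e^{-1/2}>1.025$.

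Second, we characterize fronts. Their limits, as element costs vanish, are exactly the regions with $\mathrm{Ber}(\Phi)=\Phi$ (Theorem 2). For SM there is an exact characterization that needs no limit (Theorem 3).

Our main result is that **the Poisson hull is the optimal guarantee for every limit front**, for all fixed $m$ and $d$ (Theorem 4). Any bounded part of the hull can be approached in $O(n\ln n)$ queries without knowing the front. Finding even one point outside it can require $e^{\Omega(n)}$ queries, even when the front is known.

Finally, PO approaches this guarantee in expectation for one objective and any number of small integer costs (Theorem 5). With two objectives and the customary size bound $P=2\kappa$, it can fail to do so for superpolynomial time (Theorem 6).

### 1.2 Additional Related Work

The closest work is that of Rubinstein and Zhao [2022]. For SM, they combine the greedy inequalities for different budgets and show that greedy has the optimal worst-case ratio for every distribution of budgets. The idea that the whole front determines a tight guarantee is thus theirs for one objective and unit costs. Their hard functions are sums of classical hard instances. We combine such instances through expected maxima, which realizes every limit front in every dimension. For several objectives, a different algorithm is needed as well.

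Under a cardinality constraint, an unrestricted number of objectives admits no approximation unless $\mathrm P=\mathrm{NP}$ [Krause et al., 2008]. When $\kappa$ is large relative to $m$, Udwani [2018] obtains $(1-1/e)^2-\epsilon$ in nearly linear time. Spaeh and Miyauchi [2025] obtain $1-1/e-\epsilon$ with a number of queries proportional to $n\kappa$. Theorem 1 implies the latter ratio with nearly linear dependence on $n$ and no factor $\kappa$. Vombatkere and Terzi [2026] study approximate fronts for a submodular utility and a cost.

Several of our tools have earlier sources.

- Poisson clocks were used to analyze submodular extensions by Calinescu et al. [2007].
- The weighted layers of PDO are related to non-oblivious local search [Filmus and Ward, 2014; Buchbinder and Feldman, 2024].
- Its update is the multiplicative weights rule [Arora et al., 2012], applied to submodular problems by Chekuri et al. [2015].
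- Its first pass follows an idea of Udwani [2018].
- The hidden sets in our lower bound follow Nemhauser and Wolsey [1978] and Vondrák [2013].
- Our analysis of PO builds on Crawford's idea of following mutations that flip a random element of a good solution.

## 2 Algorithms and Theoretical Results

Section 2.1 presents PDO. Section 2.2 characterizes fronts, and Section 2.3 proves that the Poisson hull is optimal. Section 2.4 treats PO. All lemmas are proved in the appendix.

**Definitions and Notation.** Vector inequalities and operations are coordinatewise.

(i) $\Delta f_i(X,u)=f_i(X\cup\{u\})-f_i(X)$.

(ii) A *point* is a pair $(b,v)\in\mathbb R^d_{\ge0}\times\mathbb R^m_{\ge0}$. A set $X$ is identified with $(c(X),f(X))$. The point $(b',v')$ *$\epsilon$-covers* $(b,v)$ if $b'\le b+\epsilon$ and $v'\ge v-\epsilon$. When $\epsilon=0$ we say *covers*. A collection $\epsilon$-covers another if each point of the second is $\epsilon$-covered by a point of the first.

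(iii) A *region* consists of all points covered by some compact set of points containing the origin. The front of an instance is the region covered by the subsets of $U$.

(iv) A *$\gamma$-realization* of a region $\Phi$ is an instance in which all element costs are at most $\gamma$, and whose front $\gamma$-covers $\Phi$ and is $\gamma$-covered by $\Phi$. A *limit front* is a region that has a $\gamma$-realization for every $\gamma>0$.

(v) For points $(y_g,a_g)$, $g=1,\dots,G$, and $p\in[0,1]^G$, let
$$M_i(p)=\int_0^\infty\Big(1-\prod_{g:\,a_{g,i}>\theta}(1-p_g)\Big)\,d\theta .$$
This is the expected largest $a_{g,i}$ when each $g$ is drawn independently with probability $p_g$. If the points are numbered by increasing $a_{g,i}$, then $M_i(p)=V_G$, where
$$V_0=0,\qquad V_g=(1-p_g)V_{g-1}+p_ga_{g,i}. \tag{1}$$

(vi) Let the points $(y_g,a_g)$ range over finite families in $\Phi$. Then $\mathrm{Ber}(\Phi)$ and $\mathrm{Poi}(\Phi)$ consist of everything covered by the points
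$$\Big(\sum_g p_gy_g,\ M(p)\Big),\ p\in[0,1]^G,\qquad\text{and}\qquad\Big(\sum_g s_gy_g,\ M(1-e^{-s})\Big),\ s\in\mathbb R_{\ge0}^G,$$
respectively.

(vii) For $\epsilon\in(0,1/16]$, a budget $b>0$ is *$\epsilon$-fine* if $c(u)\le\delta b$ for all $u\in U$, where
$$\delta=\frac{\epsilon^3}{4m\ln\big(8md(m+d)/\epsilon^2\big)}.$$
For unit costs this means $\kappa\ge1/\delta$.

The function $M$ is nondecreasing in $p$ and in the values $a_{g,i}$. It changes by at most $\gamma$ if each value changes by at most $\gamma$. Both $M(tp)$ and $M(1-e^{-ts})$ are concave in $t\in[0,1]$, so both hulls are closed under multiplication by such $t$.

Now let $\Phi$ be the front of an instance and let $(b,v)\in\mathrm{Poi}(\Phi)$. The witnessing points may be taken to be sets. For each objective $i$, lay these sets along $[0,\infty)$ in order of decreasing $f_i$. Give set $g$ an interval of length $s_g$, and fill the remainder with $\emptyset$. Let $O_i(s)$ be the set at position $s$. Then for every $\Lambda\ge0$,
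$$\int_0^\infty c(O_i(s))\,ds\le b,\qquad \int_0^\Lambda e^{-s}f_i(O_i(s))\,ds\ge(1-e^{-\Lambda})v_i. \tag{2}$$
Indeed, for $\Lambda=\infty$ the second integral equals $M_i(1-e^{-s})$, by integration over level sets. The part beyond $\Lambda$ is at most an $e^{-\Lambda}$ fraction of the whole, since $f_i(O_i(s))$ is nonincreasing.

### 2.1 Poisson Distribution Optimization (PDO)

#### 2.1.1 Description of PDO

Ignore objectives with $v_i=0$, and rescale so that every $b_j$ and $v_i$ equals $1$. Let $\bar c(u)=\max_jc_j(u)$ and $U'=\{u:\bar c(u)>0\}$. For $x\in\mathbb R_{\ge0}^{U'}$, the random set $R(x)$ contains each $u$ independently with probability $1-e^{-x(u)}$. Set
$$W=\frac m\epsilon,\quad K=dW,\quad L=\Big\lceil\frac{\ln(1/\epsilon)}\epsilon\Big\rceil,\quad w_\ell=(1+\epsilon)^{-\ell},$$
$$\eta=\frac{\epsilon}{8K^2},\quad T=\Big\lceil\frac{64K^2\ln(1+nL^m)}{\epsilon^2}\Big\rceil .$$

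PDO maintains a distribution $\xi$ on $\Omega=\{\bot\}\cup(U'\times\{1,\dots,L\}^m)$. A pair $(u,\lambda)$ is an element together with one layer for each objective. The symbol $\bot$ stands for unused budget. The distribution defines *intensities*
$$x_{i,\ell}(u)=\frac d{\bar c(u)}\,\xi\{(u,\lambda):\lambda_i=\ell\},\qquad x_{i,\ge\ell}=\sum_{\ell'\ge\ell}x_{i,\ell'},\qquad x=x_{i,\ge1}.$$
The total $x$ does not depend on $i$.

**Algorithm 1: PDO**

1. Let $B=\emptyset$. For each $u\in U$ in turn, add $u$ to $B$ if some $i$ has $f_i(B)<1$ and $\Delta f_i(B,u)>W\bar c(u)$.
2. Let $\xi$ be uniform on $\Omega$.
3. For $t=1,\dots,T$, start with the reward $r=0$ on $\Omega$ and do the following.
   - (a) If $c_j\cdot x>1-3\epsilon$ for some $j$, set $r(u,\lambda)=-d\,c_j(u)/\bar c(u)$ and go to (d).
   - (b) Draw $X=B\cup R(x)$. If $c(X)\le1$ and $f(X)\ge1-8\epsilon$, return $X$.
   - (c) If $f_i(X)<1-8\epsilon$ for some $i$, draw fresh sets $R_\ell=R(x_{i,\ge\ell})$ for $\ell=1,\dots,L$. Set $r(u,\lambda)=d\,w_{\lambda_i}\,\Delta f_i(B\cup R_{\lambda_i},u)/\bar c(u)$.
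   - (d) Multiply $\xi$ by $e^{\eta r}$ and normalize.
4. Report failure.

Each reward depends on at most one coordinate of $\lambda$. Thus, for fixed $u$, the weight of $(u,\lambda)$ is a product over the objectives. An iteration therefore takes $O(n(mL+d))$ arithmetic operations and at most $m+(n+1)L$ queries.

#### 2.1.2 Analysis of PDO for MSM

**Theorem 1.** *Let $\Phi$ be the front of an instance, let $(b,v)\in\mathrm{Poi}(\Phi)$, and suppose that $b$ is $\epsilon$-fine. With probability at least $1/2$, PDO returns $X$ with*
$$c(X)\le b,\qquad f(X)\ge(1-8\epsilon)v.$$
*On every input it makes at most $n\ln n\cdot\mathrm{poly}(m,d,1/\epsilon)$ queries.*

**Overview of Proof of Theorem 1.** A greedy analysis obtains the expected maximum by drawing on low-valued sets first and high-valued sets last. Different objectives need different orders. A product distribution has no preferred order, so PDO can keep a separate decomposition of the same $x$ for each objective. Whenever a sample falls short, the corresponding decomposition gives a linear function that separates $\xi$ from one fixed distribution $\xi^*$. The regret bound for multiplicative weights limits how often this can happen.

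*Proof.* The query bound follows from the description. Call $i$ *active* if $f_i(B)<1$ after Step 1. That step is cheap and leaves only small gains.

**Lemma 1.** *We have $c(B)\le2\epsilon$. For active $i$ and all $Y$ and $u$, we have $\Delta f_i(B\cup Y,u)\le W\bar c(u)$.*

Small gains make samples reliable. Let $\rho=\epsilon/(8K)$.

**Lemma 2.** *Let $R$ contain elements independently, with $\mathbb E\,c(R)\le1-3\epsilon$. With probability at least $1-\rho$, both of the following hold:*

- *$c(B\cup R)\le1$;*
- *$f_i(B\cup R)\ge1-8\epsilon$ for every $i$ with $\mathbb Ef_i(B\cup R)\ge1-7\epsilon$.*

Call such a sample *typical*.

We next define $\xi^*$. Multiply the target by $1-4\epsilon$ and take the layouts $O_i$ from (2). For $u\in U'$ and $\ell<L$, let $x^*_{i,\ell}(u)$ be the measure of
$$\{s\in[(\ell-1)\epsilon,\ell\epsilon):u\in O_i(s)\}.$$
For $\ell=L$, use the interval $[(L-1)\epsilon,\infty)$ instead.

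All layouts rearrange the same weighted sets. Hence $x^*=\sum_\ell x^*_{i,\ell}$ does not depend on $i$, and $c_j\cdot x^*\le1-4\epsilon$ for every $j$. Put
$$\xi^*(u,\lambda)=\frac{\bar c(u)x^*(u)}d\prod_{i=1}^m\frac{x^*_{i,\lambda_i}(u)}{x^*(u)},$$
with value zero if $x^*(u)=0$. These masses sum to at most one, because $\bar c\le\sum_jc_j$. Place the rest on $\bot$. The intensities of $\xi^*$ are the vectors $x^*_{i,\ell}$.

Let $H_i(y)=\mathbb Ef_i(B\cup R(y))$. Differentiation gives
$$\partial_uH_i(y)=\mathbb E\,\Delta f_i(B\cup R(y),u).$$

**Lemma 3.** *For every $\xi$ and every active $i$,*
$$\sum_{\ell=1}^Lw_\ell\,(x^*_{i,\ell}-x_{i,\ell})\cdot\nabla H_i(x_{i,\ge\ell})\ \ge\ 1-6\epsilon-H_i(x).$$

Let $r_t$ and $\xi_t$ be the reward and distribution in iteration $t$. Take $r_t=0$ from the returning iteration onward, and let $D_t=\langle r_t,\xi^*-\xi_t\rangle$. Any objective chosen in Step 3(c) is active, so Lemma 1 gives $|r_t|\le K$. An iteration that is executed and does not return falls into one of three cases.

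- Step 3(a) applies. Then $D_t=c_j\cdot x-c_j\cdot x^*\ge\epsilon$.
- The sample in Step 3(b) is typical. Then it is within budget, so Step 3(c) chooses some $i$, and $H_i(x)<1-7\epsilon$. The expectation of $D_t$ over the fresh sets is the left side of Lemma 3, which is at least $\epsilon$.
- The sample is not typical. This has probability at most $\rho$. Here $0\le r_t\le K$, so $D_t\ge-K$.

If $F$ is the event that PDO reports failure, it follows that
$$\mathbb ED_t\ge\epsilon\Pr(F)-2K\rho=\epsilon\Pr(F)-\epsilon/4. \tag{3}$$

For an upper bound, let $Z_t=\sum_{\omega\in\Omega}\exp(\eta\sum_{t'\le t}r_{t'}(\omega))$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\ln(Z_t/Z_{t-1})\le\eta\langle r_t,\xi_t\rangle+\eta^2K^2 .$$
Also $\ln Z_T\ge\eta\sum_t\langle r_t,\xi^*\rangle$. So on every run,
$$\sum_{t=1}^TD_t\le\frac{\ln|\Omega|}\eta+\eta K^2T\le\frac{\epsilon T}4 .$$
Together with (3), this gives $\Pr(F)\le1/2$. ∎

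### 2.2 The Possible Fronts

**Theorem 2.** *A region $\Phi$ is a limit front if and only if $\mathrm{Ber}(\Phi)=\Phi$.*

**Overview of Proof of Theorem 2.** A union of random parts of good sets achieves their Bernoulli mixture in expectation, and Lemma 2 turns this into a single set. Conversely, the mixing formula itself defines submodular objectives.

*Proof.* The inclusion $\Phi\subseteq\mathrm{Ber}(\Phi)$ always holds. Let $\Phi$ be a limit front, and let $(b,v)=(\sum_gp_gy_g,M(p))$ for points $(y_g,a_g)\in\Phi$. Fix $\epsilon\le1/16$, and put $b'=b+\epsilon$ and $v'=(v-\epsilon)_+$. Take a $\gamma$-realization with $\gamma\le\min\{\epsilon/G,\delta\epsilon\}$. In it, $b'$ is $\epsilon$-fine, and each $(y_g,a_g)$ is $\gamma$-covered by a set $X_g$.

Keep each element of $X_g$ independently with probability $p'_g=(1-4\epsilon)p_g$, obtaining $R_g$. Do this independently for each $g$. The union $R$ contains elements independently, and $\mathbb Ec(R)\le(1-4\epsilon)b'$.

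For any set $A$, add the elements of $X_g$ to $A$ one at a time. By submodularity, a kept element gains at least as much when the discarded ones are omitted. Hence
$$\mathbb Ef_i(A\cup R_g)\ge(1-p'_g)f_i(A)+p'_gf_i(X_g).$$
Apply this in increasing order of $f_i(X_g)$. By (1) and the properties of $M$, we get $\mathbb Ef_i(R)\ge(1-4\epsilon)v'_i$ for each $i$.

Lemma 2, applied after rescaling by $(b',v')$, gives a set $X$ with $c(X)\le b'$ and $f(X)\ge(1-8\epsilon)v'$. This set is $\gamma$-covered by $\Phi$. Letting $\epsilon\to0$ and using compactness shows that $(b,v)\in\Phi$.

The converse uses the following construction.

**Lemma 4.** *Let $U$ be a disjoint union of blocks $U_1,\dots,U_G$. Let $q_g(X)\in[0,1]$ be a monotone submodular function of $X\cap U_g$ with $q_g(\emptyset)=0$. Then each $f_i(X)=M_i(q_1(X),\dots,q_G(X))$ is monotone submodular.*

*Suppose also that the points $(y_g,a_g)$ lie in a region $\Phi=\mathrm{Ber}(\Phi)$, that elements of $U_g$ cost $y_g/k$, and that $q_g(X)\le|X\cap U_g|/k$. Then the front of this instance is contained in $\Phi$.*

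Suppose $\mathrm{Ber}(\Phi)=\Phi$. By compactness, finitely many points $(y_g,a_g)\in\Phi$ together $\gamma$-cover $\Phi$. Apply Lemma 4 with $|U_g|=k$ and $q_g(X)=|X\cap U_g|/k$. The set $U_g$ is the point $(y_g,a_g)$. For large $k$, the instance is therefore a $\gamma$-realization. ∎

For SM, the same construction is exact.

**Theorem 3.** *Let $0=\phi(0)\le\phi(1)\le\dots\le\phi(P-1)$. There is a monotone submodular $f$, on some finite ground set, with $\max_{|X|\le\kappa}f(X)=\phi(\kappa)$ for all $\kappa<P$ if and only if*
$$\phi(a+j)\ge\Big(1-\frac jg\Big)\phi(a)+\frac jg\,\phi(g) \tag{4}$$
*for all integers $a\ge0$ and $1\le j\le g<P$ with $a+j<P$.*

*Proof.* Let $A$ and $O$ be optimal for the budgets $a$ and $g$. Add the elements of $O$ to $A$ greedily. The gains are nonincreasing, so the first $j$ additions collect at least a $j/g$ fraction of $f(A\cup O)-f(A)$. This gives (4).

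Conversely, for $1\le g<P$ take a block of $g$ elements, with $a_g=\phi(g)$ and $q_g(X)=|X\cap U_g|/g$. Define $f$ by Lemma 4. Then $f(U_g)=\phi(g)$. Suppose $|X|<P$ and $X$ has $j_g$ elements in block $g$. Induction using (1) and (4) gives $V_g\le\phi(j_1+\dots+j_g)$. Hence $f(X)\le\phi(|X|)$. ∎

### 2.3 The Optimal Guarantee for Each Front

**Theorem 4.** *Fix $m$, $d$ and a limit front $\Phi$.*

*(a) For all $\Lambda,\epsilon>0$ there is an algorithm, independent of $\Phi$, that makes $O(n\ln n)$ queries and has the following property. For sufficiently small $\gamma$, on every $\gamma$-realization of $\Phi$, it returns a pool that $\epsilon$-covers $\mathrm{Poi}(\Phi)\cap[0,\Lambda]^{d+m}$ with probability at least $1-\epsilon$.*

*(b) For every $\gamma>0$ there are $\beta>0$ and, for infinitely many $n$, a distribution on $\gamma$-realizations of $\Phi$ with $n$ elements, with the following property. If a randomized algorithm queries or outputs at most $e^{\beta n}$ sets, then with probability at least $1-e^{-\beta n}$ all of them lie in $\mathrm{Poi}(\Phi)$.*

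*(c) Let $\epsilon,\gamma>0$, and let $z$ be a point that $\mathrm{Poi}(\Phi)$ does not $2\epsilon$-cover. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm $\epsilon$-covers $z$ on all $\gamma$-realizations of $\Phi$ whose objectives are explicit weighted coverage functions.*

In particular, as $\gamma\to0$, the best hypervolume that can be guaranteed within a box is the volume of $\mathrm{Poi}(\Phi)$ in that box.

**Overview of Proof of Theorem 4.** Part (a) runs PDO on a grid. For the lower bounds, each block in Lemma 4 is replaced by a hard instance of SM. Its hidden optimum keeps the front close to $\Phi$. An algorithm that takes $sk$ elements of the block obtains only $1-e^{-s}$ from it. This turns Bernoulli mixing into Poisson mixing.

*Proof.* **(a)** Consider all targets with positive budgets whose coordinates are multiples of $\epsilon/4$ in $[0,\Lambda+\epsilon]$. Their number does not depend on $n$. Run PDO on each with accuracy $\epsilon'=\min\{1/16,\epsilon/(32\Lambda)\}$. A constant number of repetitions ensures that, with probability at least $1-\epsilon$, it succeeds on every target to which Theorem 1 applies.

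Let $(b,v)\in\mathrm{Poi}(\Phi)$ lie in the box. Round $b$ up and $v$ down to multiples of $\epsilon/4$, obtaining $(b',v')\in\mathrm{Poi}(\Phi)$. Fix a witnessing family for each of the finitely many such points.

In a $\gamma$-realization, replace each member of the family by a set that $\gamma$-covers it. Costs rise by at most $\gamma\sum_gs_g$, and values fall by at most $\gamma$. For small $\gamma$, the grid target $(b'+\epsilon/4,(v'-\epsilon/4)_+)$ therefore lies in the Poisson hull of the instance's front, and its budget is $\epsilon'$-fine. The set returned for it $\epsilon$-covers $(b,v)$.

**(b)** Choose points $(y_g,a_g)\in\Phi$, $g\le G$, that $(\gamma/2)$-cover $\Phi$. Let $a_{\max}$ be their largest value. Choose $\tau\in(0,1/4)$ with $2\tau a_{\max}\le\gamma/2$.

**Lemma 5.** *There is an integer $D=D(\tau)$ such that, for large $k$, there is a random monotone submodular function $q$ on $Dk$ elements with these properties:*

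- *$0\le q(X)\le\min\{1,|X|/k\}$ for all $X$;*
- *some set of size $k$ has value $1-2\tau$;*
- *for each fixed $X$, with probability at least $1-e^{-k}$,*
$$q(X)=\bar q(X):=\min\{1-2\tau,\ 1-e^{-|X|/k}\}.$$

Apply Lemma 4 to independent copies of $q$, with element costs $y_g/k$. The front lies in $\Phi$ and contains each $(y_g,(1-2\tau)a_g)$. For large $k$, the instance is a $\gamma$-realization with $n=GDk$.

Fix the algorithm's random bits. Run it, for at most $e^{\beta n}$ sets, on the objectives built from $\bar q$. The sets in this run do not depend on the random blocks. With probability at least $1-Ge^{\beta n-k}$, every block agrees with $\bar q$ on all of these sets. For $\beta=1/(3GD)$ and large $k$, this probability is at least $1-e^{-\beta n}$.

In that event the real run is identical. For each of its sets $X$, put $s_g=|X\cap U_g|/k$. Then
$$c(X)=\sum_gs_gy_g,\qquad f(X)\le M(1-e^{-s}),$$
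so $X\in\mathrm{Poi}(\Phi)$.

**(c)** We use the theorem of Feige [1998] in the form given by Feige et al. [2004]. Consider set systems in which every set contains a $1/k$ fraction of the universe. For all constants $C,\tau>0$, it is NP-hard to distinguish the following cases.

- *Yes:* some $k$ sets cover the universe.
- *No:* for every $j\le Ck$, any $j$ sets cover at most a $1-(1-1/k)^j+\tau$ fraction.

We may assume that $k$ is large, since bounded $k$ can be handled by enumeration.

Choose rational points $(y_g,a_g)\in\Phi$ that $\gamma$-cover $\Phi$. Choose a rational $\tau\in(0,1)$ with $2\tau Ga_{\max}\le\epsilon$, and let $C=\lceil\ln(1/\tau)\rceil$. In Lemma 4, make each block a copy of the set system, with $q_g$ the covered fraction and costs $y_g/k$.

Each $f_i$ is then a weighted coverage function of polynomial size. Its universe is the product of the $G$ universes and the at most $G$ intervals into which the values $a_{g,i}$ cut $[0,\max_ga_{g,i}]$. In the Yes case, the instance is a $\gamma$-realization.

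Suppose that $X$ satisfies the No bound in every block where it has at most $Ck$ elements. For large $k$, we then have $q_g(X)\le1-e^{-s_g}+2\tau$ in all blocks. Hence $f(X)\le M(1-e^{-s})+\epsilon$, and $X$ cannot $\epsilon$-cover $z$. So any set that $\epsilon$-covers $z$ exhibits a violation of the No condition. Running the algorithm and checking its output distinguishes the two cases. ∎

### 2.4 Pareto Optimization (PO)

#### 2.4.1 Description of PO

Assume that costs are integers. Fix a box $\mathcal B=\prod_j\{0,\dots,P_j-1\}$ of cost vectors, and let $P=|\mathcal B|$.

**Algorithm 2: PO**

1. Let the pool be $\mathcal S=\{\emptyset\}$.
2. Repeat $T$ times.
   - (a) Choose $y\in\mathcal B$ uniformly. If no member of $\mathcal S$ has cost $y$, end the iteration. Otherwise choose such a member $X$ uniformly.
   - (b) Obtain $X'$ from $X$ by flipping the membership of each element independently with probability $1/n$.
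   - (c) If $c(X')\in\mathcal B$ and no member covers $X'$, remove the members that $X'$ covers and insert $X'$.

For one objective and unit costs, this is the algorithm analyzed by Crawford [2021]. Once the pool covers a point, it covers that point at all later times.

#### 2.4.2 Analysis of PO for One Objective

**Theorem 5.** *Let $m=1$, and run PO for $T\ge enP\ln(1/\epsilon)$ iterations on an instance with integer costs and front $\Phi$. If $(b,v)\in\mathrm{Poi}(\Phi)$ and $b\in\mathcal B$ is $\epsilon$-fine, then*
$$\mathbb E\max\{f(X):X\in\mathcal S,\ c(X)\le b\}\ge(1-4\epsilon)v.$$

**Overview of Proof of Theorem 5.** As in Crawford's analysis, a budget $\omega$ advances when a mutation flips an element of a comparison set. Here the comparison set changes over time. It moves through the layout in (2) from low values to high values.

*Proof.* Let $\pi=(1-1/n)^{n-1}/(nP)\ge1/(enP)$. Take the layout $O(s)$ for the point $(1-2\epsilon)(b,v)$. For the analysis only, draw independent sets $O_t=O(s_t)$, with $s_t$ uniform in $[(T-t)\pi,(T-t+1)\pi)$.

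Let $\omega_0=0$. After iteration $t$, let $X_t$ be a best member of the pool with cost at most $\omega_t$, and let $F_t=f(X_t)$. Say that iteration $t$ *hits* $u$ if it selects $X_{t-1}$ and flips only $u$. The pool has at most one member per cost vector. Hence, given the past, each $u$ is hit with probability exactly $\pi$.

Let $Y_t=c(u)$ if iteration $t$ hits some $u\in O_t$, and let $Y_t=0$ otherwise. Call the iteration *live* if $\omega_{t-1}\le(1-\epsilon)b$. Set $\omega_t=\omega_{t-1}+Y_t$ in a live iteration, and $\omega_t=\omega_{t-1}$ otherwise. Since $\delta\le\epsilon$, we always have $\omega_t\le b$.

The conditional law of $Y_t$ does not depend on the past, so the $Y_t$ are independent. By (2), their sum has mean at most $(1-2\epsilon)b$. By the tail bound (6) in the appendix, all iterations are live with probability at least $1-de^{-\epsilon^2/(2\delta)}\ge1-\epsilon$.

The sequence $F_t$ never decreases. A live iteration that hits $u\in O_t$ raises it by at least $\Delta f(X_{t-1},u)$. These gains sum over $O_t$ to at least $f(O_t)-F_{t-1}$. Whether iteration $t$ is live is independent of $O_t$. Therefore
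$$\mathbb EF_t\ge(1-\pi)\,\mathbb EF_{t-1}+(1-\epsilon)\,\pi\,\mathbb Ef(O_t).$$
Unrolling the recursion gives
$$\mathbb EF_T\ge(1-\epsilon)\int_0^{T\pi}(1-\pi)^{\lfloor s/\pi\rfloor}f(O(s))\,ds.$$

Write $s=j\pi+s'$ with $j$ an integer and $0\le s'<\pi$. The step weight has integral $1-(1-\pi)^j(1-s')\ge1-e^{-s}$ over $[0,s]$. Since $f(O(s))$ is nonnegative and nonincreasing, replacing the step weight by $e^{-s}$ cannot increase the integral. Now (2) and $T\pi\ge\ln(1/\epsilon)$ give
$$\mathbb EF_T\ge(1-\epsilon)^2(1-2\epsilon)v\ge(1-4\epsilon)v. \qquad ∎$$

#### 2.4.3 Analysis of PO for Two Objectives

**Theorem 6.** *For infinitely many $n$ there is an instance with two objectives and unit costs, with the following properties for $\kappa=n^{1/7}/4$.*

- *The point $(\kappa,(0.338,0.338))$ lies in the Poisson hull of its front.*
- *With probability $1-o(1)$, PO with $P=2\kappa$ holds no set $X$ with $|X|\le\kappa$ and $f(X)\ge(0.336,0.336)$ during its first $2^{n^{1/7}}$ iterations.*

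By Theorem 1, PDO obtains $0.337$ in both objectives on these instances in $O(n\ln n)$ queries.

**Overview of Proof of Theorem 6.** Two rare kinds of elements together give the required point. Common elements have slightly better immediate gains and fill the pool first. After that, no set with a moderate number of rare elements can enter.

*Proof.* Let $k$ be a large multiple of four, and let $n=k^7$ and $\kappa=k/4$. Partition $U$ into *rare* classes $A_1,A_2$ of size $k$ and *common* classes $C_1,C_2$ of equal size. For a set $X$, write
$$\alpha_i=|X\cap A_i|/k,\quad x_i=|X\cap C_i|/k,\quad\alpha=\alpha_1+\alpha_2,\quad t=x_1+x_2.$$
Let $\psi(t)=3.03(1-e^{-t})$. Let $\sigma(t)=(\psi(t)-t)/2$ for $t\le1/2$, and let $\sigma$ be constant afterward. It is concave and nondecreasing. Define
$$Q_i=\min\{1,\sigma(t)+x_i\},\qquad f_i(X)=\alpha_i+1-(1-\alpha_1)(1-\alpha_2)(1-Q_i).$$
These objectives are monotone submodular by Lemma 4.

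We have $f(A_1)=(2,1)$ and $f(A_2)=(1,2)$. Intensity $1/8$ on each gives cost $\kappa$ and values $2-e^{-1/4}-e^{-1/8}>0.338$. This proves the first claim.

For $|X|\le k/2$ we have $\sigma(t)+t<1$, so $Q_1+Q_2=\psi(t)$. It follows that
$$f_i(X)\le\alpha_i+Q_i+\alpha(1-Q_i),\qquad f_1(X)+f_2(X)\le\psi(t)+\alpha(3-\psi(t)). \tag{5}$$

**Lemma 6.** *If $|X|\le k/2$ and $X$ has between $200$ and $k/100$ rare elements, then a set of $|X|$ common elements covers $X$.*

A set of common elements is described by its two counts. Below size $P$, sets with different counts do not cover one another, because $f_1+f_2=\psi(t)$ increases strictly with size and $f_1-f_2=x_1-x_2$. So until a rare element is flipped, the pool keeps one set for each pair of counts that it has seen.

If a pair of size below $P$ is missing, then some missing pair is one addition away from a present pair. An iteration creates it with probability at least $1/(6P^2)$. There are at most $P^2$ pairs. Hence the expected time until all are present, or a rare element is flipped, is at most $6P^4\le k^4$.

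A rare element is flipped in the first $k^5$ iterations with probability at most $2/k$. By Markov's inequality, with probability $1-O(1/k)$ all pairs appear before any rare element does.

From then on, Lemma 6 prevents any set with between $200$ and $k/100$ rare elements from entering. Crossing this interval requires flipping at least $k/200$ rare elements at once. This has probability at most $(2k/n)^{k/200}\le k^{-k/40}$ per iteration, and so probability $o(1)$ over $2^k$ iterations.

If no crossing occurs, every member has fewer than $200$ rare elements. By (5), each member of size at most $\kappa$ then satisfies
$$\min_if_i(X)\le\frac{\psi(1/4)+600/k}2<0.336. \qquad ∎$$

## 3 Conclusions

For small element costs, Bernoulli mixing determines which Pareto fronts exist, and Poisson mixing determines how much of each front can be guaranteed efficiently. For fixed numbers of objectives and costs, nearly linearly many queries approach this guarantee, and subexponentially many cannot improve it. PO approaches it for one objective but can miss it for two.

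The assumption of small costs cannot simply be dropped. With a single expensive element, the Poisson hull already contains points outside the front. The optimal guarantee for each front with large elements remains open, as does the largest possible gap between PO and the hull.

## Appendix: Algorithms and Theoretical Results

Two standard tail bounds are used. If $S$ is a sum of independent variables in $[0,\delta]$ with $\mathbb ES\le\mu\le1-\epsilon$, the Chernoff bound gives
$$\Pr(S>\mu+\epsilon)\le e^{-\epsilon^2/(2\delta)}. \tag{6}$$
If $h\ge0$ is monotone submodular with gains at most $a$, and $R$ contains elements independently, then
$$\Pr\big(h(R)<(1-\epsilon)\mathbb Eh(R)\big)\le e^{-\epsilon^2\mathbb Eh(R)/(2a)}. \tag{7}$$
This is the lower tail for self-bounding functions [Boucheron et al., 2000; Vondrák, 2010].

### A.1 Lemmas for Theorem 1

**Proof of Lemma 1.** Charge each added element to an objective that caused its addition. Before the last element charged to $i$ is added, $f_i(B)<1$. So the earlier elements charged to $i$ have total $\bar c$ at most $1/W$. The last has $\bar c\le\delta$. Thus $c(B)\le m/W+m\delta\le2\epsilon$.

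An active objective was below one throughout the pass. Each element was therefore either added, or had gain at most $W\bar c(u)$ for that objective when examined. Submodularity gives the second claim. ∎

**Proof of Lemma 2.** By (6), each cost satisfies $c_j(R)\le1-2\epsilon$ except with probability $e^{-\epsilon^2/(2\delta)}$. Lemma 1 then gives $c_j(B\cup R)\le1$.

Inactive objectives are already satisfied by $B$. For active $i$, the function $Y\mapsto f_i(B\cup Y)$ has gains at most $W\delta$. If its mean is at least $1-7\epsilon\ge1/2$, then by (7) it falls below $1-8\epsilon$ with probability at most $e^{-\epsilon^3/(4m\delta)}$. The total failure probability is at most
$$(m+d)\,e^{-\epsilon^3/(4m\delta)}=\frac{\epsilon^2}{8md}=\rho. \qquad ∎$$

**Proof of Lemma 3.** Write $H=H_i$ and $y_\ell=x_{i,\ge\ell}$, so that $y_1=x$ and $y_{L+1}=0$. For all sets $O$ and $R$,
$$f_i(O)\le f_i(B\cup R)+\sum_{u\in O\cap U'}\Delta f_i(B\cup R,u).$$
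Elements outside $U'$ can be omitted because their gains vanish by Lemma 1. Take $R=R(y_\ell)$ and $O=O_i(s)$, take expectations, and integrate over layer $\ell$. Since $\nabla H\ge0$,
$$\int_{(\ell-1)\epsilon}^{\ell\epsilon}f_i(O_i(s))\,ds\le\epsilon H(y_\ell)+x^*_{i,\ell}\cdot\nabla H(y_\ell).$$
On this layer, $w_\ell\ge e^{-\ell\epsilon}\ge(1-\epsilon)e^{-s}$. By (2) with $\Lambda=L\epsilon$,
$$\sum_\ell w_\ell\big[\epsilon H(y_\ell)+x^*_{i,\ell}\cdot\nabla H(y_\ell)\big]\ge(1-\epsilon)^2(1-4\epsilon)\ge1-6\epsilon. \tag{8}$$

Each coordinate of $\nabla H(y)$ is nonincreasing in $y$. Therefore $x_{i,\ell}\cdot\nabla H(y_\ell)\le H(y_\ell)-H(y_{\ell+1})$. Since $(1+\epsilon)w_\ell=w_{\ell-1}$,
$$\sum_\ell w_\ell\big[\epsilon H(y_\ell)+x_{i,\ell}\cdot\nabla H(y_\ell)\big]\le\sum_\ell\big[w_{\ell-1}H(y_\ell)-w_\ell H(y_{\ell+1})\big]\le H(x). \tag{9}$$
Subtract (9) from (8). ∎

### A.2 Lemmas for Theorems 2 and 4

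**Proof of Lemma 4.** Fix $\theta$ and let $J=\{g:a_{g,i}>\theta\}$. An element outside the blocks in $J$ does not change the integrand of $M_i$. If $u\in U_g$ and $g\in J$, its gain in the integrand is
$$\Delta q_g(X,u)\prod_{g'\in J\setminus\{g\}}(1-q_{g'}(X)).$$
Every factor is nonnegative and nonincreasing in $X$. Integration over $\theta$ proves the first claim.

For the second, $c(X)\ge\sum_gq_g(X)y_g$. Hence $X$ is covered by the Bernoulli mixture with $p_g=q_g(X)$. ∎

**Proof of Lemma 5.** Let $r=\lfloor\tau k\rfloor$ and $\zeta=1-e^{-1/k}$, so that $1/(k+1)\le\zeta\le1/k$. For $0\le j\le k$, define
$$h(j)=\begin{cases}e^{-j/k},&j\le r,\\ e^{-r/k}\,(1-(j-r)\zeta),&j>r.\end{cases}$$
This sequence is nonnegative, nonincreasing and convex, and $h(j)\le e^{-j/k}$. For a uniformly random $k$-subset $O$, put
$$q(X)=\min\big\{1-2\tau,\ 1-e^{-|X\setminus O|/k}\,h(|X\cap O|)\big\}.$$

The second expression is monotone submodular by Lemma 4, and truncation preserves this property. Singletons have value at most $1/k$, so $q(X)\le|X|/k$. Also $h(k)\le(r+1)/(k+1)\le2\tau$ for large $k$, so $q(O)=1-2\tau$.

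Let $C=\ln(1/(2\tau))$. We have $q(X)=\bar q(X)$ whenever $|X\cap O|\le r$ or $|X|\ge Ck$. For a fixed $X$ with $|X|<Ck$,
$$\Pr(|X\cap O|>r)\le\binom{|X|}{r+1}D^{-(r+1)}\le2^{Ck}D^{-\tau k}.$$
This is at most $e^{-k}$ for a sufficiently large constant $D$. ∎

### A.3 Lemma for Theorem 6

**Proof of Lemma 6.** Let $t'=t+\alpha=|X|/k$. Since $200/k\le\alpha\le0.01$,
$$\begin{aligned}\psi(t')-\psi(t)&=(3.03-\psi(t))(1-e^{-\alpha})\\&\ge\alpha(3-\psi(t))+0.03\alpha-1.515\alpha^2\\&\ge\alpha(3-\psi(t))+2/k.\end{aligned}$$
With (5), this gives
$$f_1(X)+f_2(X)\le\psi(t')-2/k. \tag{10}$$
The same estimate gives $\sigma(t')-\sigma(t)\ge\alpha(1-\sigma(t)-t/2)$. The first bound in (5) increases with $Q_i$, and $Q_i\le\sigma(t)+t$. Hence
$$f_i(X)\le\sigma(t')+t'. \tag{11}$$

Let $x'_i$ be the least nonnegative multiple of $1/k$ with $\sigma(t')+x'_i\ge f_i(X)$. If one of the two is zero, then $x'_1+x'_2\le t'$ by (11). If both are positive, then (10) gives
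$$x'_1+x'_2\le\psi(t')-2\sigma(t')=t'.$$
Increase one of them until the sum equals $t'$. A set with $kx'_i$ elements of $C_i$, for $i=1,2$, has size $|X|$ and covers $X$. ∎
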